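# EXACT LIFTS OF NEARLY SQUARE-ROOT SIZE FOR DISCRETIZED CHEBYSHEV SYSTEMS FROM SIP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $q$ linear inequalities obtained by sampling a Chebyshev system of fixed dimension at arbitrary points are shown to be exactly equivalent to $\sqrt q\,(\log q)^{O(1)}$ inequalities in additional variables. For systems of dimension three, $O(\sqrt q)$ inequalities suffice. In particular, every convex $q$-gon has extension complexity $O(\sqrt q)$, which is the optimal worst-case order. The first bound applies to the SQP sub-problems of any discretized Semi-Infinite Program with index set $[0,1]$ and a fixed real-analytic constraint function, uniformly over iterates in a compact set. An explicit problem of this kind requires $\Omega(\sqrt q)$ inequalities. The results concern the size of the sub-problems, not the cost of forming them.

## 1 INTRODUCTION

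Discretizing a Semi-Infinite Programming (SIP) problem with index set $[0,1]$ leads to

$$\text{minimize } f(x)\quad\text{subject to}\quad \phi(x,\xi)\le 0,\quad \forall \xi\in\Xi, \tag{DSI}$$

where $x\in\mathbb R^n$ and $\Xi\subset[0,1]$ has $q\gg n$ elements. Given a positive definite matrix $H$, a Sequential Quadratic Programming (SQP) method obtains its search direction from

$$\begin{array}{ll}\text{minimize}&\frac12\langle d,Hd\rangle+\langle\nabla f(x),d\rangle\\ \text{subject to}&\phi(x,\xi)+\langle\nabla_x\phi(x,\xi),d\rangle\le0,\quad\forall\xi\in\Xi.\end{array}\tag{QP}$$

Lawrence and Tits [8], building on [10, 14], replace $\Xi$ in $(QP)$ with a small working set. This changes the direction, and in their experiments it generally costs additional iterations. Moreover, a working set suited to one matrix $H$ need not suit another, so their algorithm suspends the update of $H$ after certain short steps.

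This raises the following question. How few constraints can a sub-problem have if it must return the direction of $(QP)$ for *every* $H$ and every objective gradient? Such a sub-problem must describe the feasible set of $(QP)$ exactly. Deleting constraints cannot achieve this in general, since all $q$ may define facets. Additional variables can. A *lift of size $r$* of a polyhedron $K$ is a representation

$$K=\{d\mid \exists y:\ Md+M'y\le b\}$$

with $r$ inequalities. For polytopes, the least such $r$ is called the extension complexity [13].

Lifts of polylogarithmic size are known for some highly symmetric data, such as regular polygons [2] and equally spaced points on the moment curve in fixed dimension [3]. In contrast, Fiorini, Rothvoß and Tiwary [4] showed that generic $q$-gons require size $\Omega(\sqrt q)$; see [9] for higher dimensions. For arbitrary polygons, the best upper bound known to us is Shitov's $O(q^{2/3})$ [12]. Kwan, Sauermann and Zhao [7] obtained $O(\sqrt q)$ for polygons inscribed in a circle and for random polytopes in a sphere or ball of fixed dimension. We know of no earlier sublinear bound for arbitrary points on the moment curve in dimension four or more.

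In this paper, the exponent $1/2$ is established for every Chebyshev system of fixed dimension, with no condition on the smoothness of the system or the spacing of the points. For dimension three the bound is $O(\sqrt q)$, which determines the worst-case extension complexity of polygons up to a constant. In higher dimension a power of $\log q$ is lost. When $\phi$ is analytic, the latter bound carries over to $(QP)$.

Our starting point is a device from [12, 7]. The constraints are arranged in about $\sqrt q$ blocks, and suitably scaled constraints from different blocks are added together. The scaling exists if a product inequality holds around all cycles of blocks. In [7] such an inequality is proved for the circle. We show that it holds for a constant fraction of the blocks of any Chebyshev system. A second new ingredient, an induction on the dimension, treats functions whose zeros lie in several distant blocks.

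Section 2 collects the basic tools and states the cycle inequality. The upper bounds are derived in Section 3. Section 4 applies them to SQP and gives a lower bound with the same exponent. Section 5 discusses limitations. Two of the proofs are placed in an appendix.

## 2 PRELIMINARIES

Let $T$ be a finite ordered set with at least $m+1$ points. A space $V\subseteq\mathbb R^T$ is a *Chebyshev space of degree $m$* if it has a basis $f_0,\dots,f_m$ such that $\det(f_i(t_j))>0$ whenever $t_0<\dots<t_m$. Examples are the polynomials of degree at most $m$ on any set of nodes and, for $m=2$, the affine functions on the vertices of a convex polygon.

**Assumption 1:** $V$ is a Chebyshev space of degree $m\ge1$ on a set $T$ of $q$ points.

A *dictionary on $T'\subseteq T$* is a finite set of nonnegative functions on $T'$ whose conic hull contains the restriction of every $P\in V$ that is nonnegative on $T'$. The unit vectors always form a dictionary. Dictionaries on the parts of a partition, extended by zero, form a dictionary on the whole.

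**Lemma 1** *Under Assumption 1, a dictionary of size $r$ on $T$ yields a lift of size $r$ of $V_+=\{P\in V\mid P\ge0\}$.*

**Proof:** Every minimal linear dependence among the point evaluations has alternating signs. By Gordan's theorem, $V$ contains a positive function, so $V_+$ spans $V$. Hence $V$ lies in the span of the dictionary $b_1,\dots,b_r$. The solutions of $P=\sum\lambda_kb_k$ can therefore be written as $\lambda=M_1P+M_2y$, with $y$ free. Finally, $P\in V_+$ if and only if one of them is nonnegative. □

For the induction we need *signed* Chebyshev spaces, which become Chebyshev spaces when the signs of some coordinates are reversed. The remaining lemmas and propositions hold for these. Inspection of the determinants shows that the class is closed under the following operations:

- restriction to a subset with at least $m+1$ points;
- reversal or cyclic rotation of $T$;
- passage to $V^F=\{P\in V\mid P|_F=0\}$, which has degree $m-|F|$ on $T\setminus F$.

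We accordingly view $T$ as a circle, and call a set of consecutive points an *arc*.

Write $[S]$ for the absolute value of the determinant at an $(m+1)$-set $S$, and denote unions by juxtaposition. If $|S|=m-1$ and $a,b,c,e\notin S$ are in cyclic order, the three-term Plücker relation reads

$$[Sac][Sbe]=[Sab][Sce]+[Sbc][Sae].\tag{1.1}$$

A nonzero $P\in V$ is *elementary* if its zero set $Z$ has $m$ points. In that case $|P(u)|$ is proportional to $[Zu]$. Two elementary functions with zeros in an arc $X$ have a ratio of constant sign off $X$. A function is *clustered in $X$* if it is a sum of elementary functions that have their zeros in $X$ and agree in sign off $X$.

**Lemma 2** *Let $P$ be elementary with zero set $Sb$, and let $a,c$ be distinct points outside $Sb$. Then $P=P'+P''$, where $P'$ and $P''$ are elementary with zero sets $Sa$ and $Sc$. Both have the sign of $P$ on the open arc between $a$ and $c$ that does not contain $b$.*

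**Proof:** The decomposition exists because $\dim V^S=2$. Normalize $P$ so that $|P(u)|=[Sbu]$. Evaluation at $c$ and at $a$ gives

$$|P'(u)|=\frac{[Sbc][Sau]}{[Sac]},\qquad |P''(u)|=\frac{[Sab][Scu]}{[Sac]}.$$

By (1.1), $|P|=|P'|+|P''|$ on the stated arc. □

We will often apply Lemma 2 repeatedly, as follows. Let $G$ and $G'$ be sets of $m$ points that are not zeros of $P$. Suppose that $G$, an arc $D$, $G'$, and the zeros of $P$ outside $D$ occur in this cyclic order. Then $P$ is a sum of elementary functions that have the sign of $P$ on $D$, the same zeros in $D$, and all other zeros in $G\cup G'$. We refer to this as *moving* the zeros into $G\cup G'$.

**Lemma 3** *Let $P,P'$ be elementary. If the zeros of $P$, the point $u$, the point $u'$, and the zeros of $P'$ occur in this cyclic order, then $|P(u')P'(u)|\ge|P(u)P'(u')|$.*

**Proof:** For $b,u,u',b'$ in cyclic order, (1.1) gives $[Sbu']/[Sbu]\ge[Sb'u']/[Sb'u]$. Replace the zeros of $P$ by those of $P'$, one at a time. □

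The following is the key to the construction. It is proved in the appendix.

**Proposition 1** *For all $m\ge1$ and $\Lambda\ge1$ there exists $M=M(m,\Lambda)$ such that any $N$ disjoint arcs include at least $N/M$ arcs with the following property. If $X_1,\dots,X_k$, $k\ge2$, are distinct arcs among them, $u_j\in X_j$, and $P_j$ is clustered in $X_j$, then, with $u_{k+1}=u_1$,*

$$\prod_{j=1}^k|P_j(u_{j+1})|\ \ge\ \Lambda^k\prod_{j=1}^k|P_j(u_j)|.\tag{1.2}$$

It will be combined with the standard existence theorem for shortest-path potentials. If numbers $c(i,j)\in(0,\infty]$, $i\ne j$, have product at least one around every simple cycle, then there exist $\gamma_i>0$ with

$$\gamma_j/\gamma_i\le c(i,j),\quad\forall i\ne j.\tag{1.3}$$

## 3 SIZE ANALYSIS

Throughout this section, $T$ is split into consecutive sets

$$G_0,\ I_1,\ G_1,\ \dots,\ I_N,\ G_N.\tag{1.4}$$

The *gaps* $G_i$ have $m$ points each, and the *blocks* $I_i$ have between $1$ and $B$ points. We first treat $m=2$, where the two zeros of an extreme nonnegative function are adjacent.

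### 3.1 Degree Two

**Theorem 1** *Under Assumption 1 with $m=2$, there is a dictionary on $T$ of size at most $C\sqrt q$, where $C$ is an absolute constant.*

**Proof:** It suffices, for $q$ large, to find a dictionary of size $O(\sqrt q)$ on a set $T'$ of at least $cq$ points, with $c>0$ absolute. Indeed, we may then repeat the construction on $T\setminus T'$, and the sizes form a geometric series.

Let $N=\lfloor\sqrt q\rfloor$. Set aside $O(\sqrt q)$ points so that (1.4) holds with equal blocks $I_i=\{u_{i1},\dots,u_{iB}\}$. Apply Proposition 1, with $\Lambda=1$, to the disjoint arcs $G_{i-1}\cup I_i\cup G_i$, $i$ odd. Let $J$ index the selected arcs, and put $T'=\bigcup_{i\in J}I_i$. Then $|T'|\ge cq$.

For $i\in J$, consider the elementary functions that have their zeros in $G_{i-1}\cup G_i$ and are positive on $T'\setminus I_i$. Up to scaling there are at most six. Let $\mathcal E_i$ be the cone they generate.

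Fix $t$, and let $c(i,j)$ be the minimum of $P(u_{jt})/|P(u_{it})|$ over these generators. By (1.2) and (1.3), there is a function $w_t\ge0$ with support $\{u_{it}\mid i\in J\}$ such that $w_t(u_{jt})/w_t(u_{it})\le c(i,j)$. Define, on $T'$,

$$R_i(P)=P-\sum_{t=1}^B\frac{P(u_{it})}{w_t(u_{it})}\,w_t.\tag{1.5}$$

The map $R_i$ is linear and $R_i(P)$ vanishes on $I_i$. By the choice of $w_t$, $R_i(P)\ge0$ for each generator $P$ of $\mathcal E_i$. We put these functions, and all the $w_t$, in the dictionary.

Now let $P$ span an extreme ray of $\{P\in V\mid P\ge0\text{ on }T'\}$. Its two zeros are cyclically consecutive in $T'$. At most $|J|$ such rays have their zeros in different blocks, and we add these to the dictionary.

Otherwise both zeros lie in one block $I_i$. Moving them into $G_{i-1}\cup G_i$ shows that $P\in\mathcal E_i$. Since $P(u_{it})\ge0$, (1.5) then expresses $P$ as a nonnegative combination of dictionary elements. The dictionary has at most $B+7N$ elements. □

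**Corollary 1** *Every convex $q$-gon has extension complexity $O(\sqrt q)$.*

**Proof:** Let $V$ consist of the affine functions on the vertices. A dictionary of size $r$ gives a nonnegative factorization of the slack matrix with $r$ terms. By Yannakakis' theorem [13], the polygon then has a lift of size $r$. □

### 3.2 Arbitrary Degree

When the zeros of $P$ occupy several blocks, we will have to rescale whole functions rather than single constraints. The next result, also proved in the appendix, shows that a few points per arc control such a rescaling.

**Proposition 2** *Let $m\ge1$ and $\Lambda\ge1$. Any $N$ disjoint arcs, each with at least $m$ points, can be partitioned into $O(\log^2 2N)$ classes with the following property. Let nonzero functions $w_X\ge0$, supported in $X$, be given for some arcs $X$ of one class. Then there are numbers $\gamma_X>0$, and sets $E_X\subseteq\operatorname{supp}w_X$ of size $O(\log 2N)$, such that*

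$$|z|\,w_X\le|P|\ \text{ on }E_X\quad\Longrightarrow\quad \frac{|z|}{\gamma_X}\,\gamma_{X'}w_{X'}\le\frac{|P|}{\Lambda}\ \text{ on }X'\tag{1.6}$$

*for any two distinct such arcs $X,X'$, any $P$ clustered in $X$, and any $z\in\mathbb R$. The implied constants depend only on $m$ and $\Lambda$.*

We call the points of $E_X$ *anchors*.

Let $N$ in (1.4) be a power of two, let $\ell=\log_22N$, and let $T^\circ$ be the union of the blocks. View the blocks as the leaves of a complete binary tree, and identify each *node* $X$ with the union of its blocks. Let $\bar X$ be the arc extending from the gap before $X$ to the gap after $X$, inclusive.

The *siblings of a block $I$* are the tree siblings of $I$ and of its ancestors. They partition $T^\circ\setminus I$. For a set $\mathcal S$ of siblings of $I$, let $A(I,\mathcal S)$ be the union of those not in $\mathcal S$.

Finally, a *row* is a nonnegative function on $T^\circ$ that is nonzero at no more than one point of each block. A *channel* is a list of rows with disjoint supports.

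**Proposition 3** *Let $m\ge1$ and $0<\eta\le1$. There exist $C=C(m,\eta)$ and at most $C\ell^C$ channels, each of at most $CB\ell^C$ rows, with the following property. Let $\mathcal W$ be the indexed family of all these rows. For every block $I$ and every set $\mathcal S$ of at most $m-1$ siblings of $I$, there is a cone $\mathcal K(I,\mathcal S)\subseteq V\times\mathbb R^{\mathcal W}$, with at most $C$ generators, such that:*

*(i) for all $(P,z)$ in the cone, $z$ is supported on one fixed set of at most $C$ channels;*

*(ii) for all $(P,z)$ in the cone, with $A=A(I,\mathcal S)$,*

$$\sum_w z_ww=P\ \text{ on }I,\qquad\sum_w|z_w|w\le\eta P\ \text{ on }A,\qquad\sum_w|z_w|w=0\ \text{ off }A\cup I;$$

*(iii) if $P$ is elementary and nonnegative on $T^\circ$, has all its zeros in $T^\circ$ and at least one in $I$, and $\mathcal S$ is the set of siblings containing zeros, then $(P,z)$ is in the cone for some $z\ge0$.*

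**Proof:** We use induction on $m$, with $\eta$ fixed. "Bounded" means bounded in terms of $m$ and $\eta$. Given $(I,\mathcal S)$, let $X$ be the smallest node containing $I$ and all members of $\mathcal S$. Thus $A$ contains $T^\circ\setminus X$. If $m=1$, then $X=I$, and the induction hypothesis is not used.

*Step 1 - Local rows.* A node that is a block receives no local rows. If $X=I$, we set $\mathcal K^\circ=V\times\{0\}$.

For any other node, consider each child $Y$ and each set $F$ of $1$ to $m-1$ points from the two gaps bounding $Y$. Apply the induction hypothesis to $V^F$ on $\bar Y\setminus F$, trimming the gaps to $m-|F|$ points. The resulting channels, extended by zero, are the local channels of the node.

Suppose $X\ne I$. Let $Y$ be the child of $X$ containing $I$, and let $Y'\in\mathcal S$ be the other child. Define $\mathcal K^\circ$ as the sum, over all $F$ with $|F|\le m-|\mathcal S|$, of the cones for $(I,\mathcal S\setminus\{Y'\})$ in $V^F$. This cone has boundedly many generators, uses boundedly many channels, and satisfies (ii) on $X$.

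It also satisfies (iii). Indeed, moving the zeros of $P$ that lie in $Y'$ into the gaps bounding $Y$ gives $P=\sum_FP_F$. Each $P_F\in V^F$ is nonnegative on $Y$ and has the same zeros there as $P$, so the induction hypothesis applies to it.

*Step 2 - Gluing.* At each level of the tree, separate the nodes by parity, so that the corresponding arcs $\bar X$ are disjoint. Partition them further by Proposition 2, with $\Lambda$ to be chosen below.

Within a class, index the local rows as $w_{X,\kappa,l}$, where $\kappa$ is the channel and $l$ the position in it. Pad with zero rows where necessary. For each $(\kappa,l)$, Proposition 2 applied to the nonzero rows provides factors $\gamma_{X,\kappa,l}$ and anchors. Let $E_X^*$ be the union of all these anchors in $X$. If $X$ is a block, let $E_X^*=X$ instead. Define

$$W_{\kappa,l}=\sum_X\gamma_{X,\kappa,l}\,w_{X,\kappa,l}\,\mathbf 1_{X\setminus E_X^*}.$$

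Next, enumerate $E_X^*$ as $e_{X,1},e_{X,2},\dots$. For each $l$, apply Proposition 2 to the unit vectors at the points $e_{X,l}$. This gives factors $\gamma'_{X,l}$ and rows

$$U_l=\sum_X\gamma'_{X,l}\,\mathbf 1_{\{e_{X,l}\}}.$$

The lists $(W_{\kappa,l})_l$ and $(U_l)_l$, over all levels and classes, are the required channels. There are $O(\ell^3)$ classes in total, and $|E_X^*|\le B\ell^{O(1)}$ up to a constant factor. Hence the number and the lengths of the channels are as claimed.

*Step 3 - The cone.* If $X$ is not the root, let $\mathcal E_X$ be generated by the elementary functions that have their zeros in the gaps bounding $X$ and are positive on $T^\circ\setminus X$. If $X$ is the root, let $\mathcal E_X=V$. The cone $\{(P,z)\in\mathcal K^\circ\mid P\in\mathcal E_X\}$ has boundedly many generators. Any $P$ as in (iii) lies in $\mathcal E_X$, as is seen by moving its zeros.

Let $\mathcal K(I,\mathcal S)$ be the image of this cone under the following linear assignment of coefficients to the rows of the class of $X$.

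- If $w_{X,\kappa,l}$ is nonzero at a point of $I\setminus E_X^*$, then $W_{\kappa,l}$ receives $z_{\kappa,l}/\gamma_{X,\kappa,l}$.
- If $e_{X,l}\in I$, then $U_l$ receives $P(e_{X,l})/\gamma'_{X,l}$.
- Every other row receives zero.

Properties (i) and (iii) are inherited, and (ii) holds on $X$. It remains to check (ii) outside $X$, where $P\ge0$.

A row $w_{X,\kappa,l}$ used in the first rule has only one support point in $I$, and that point is not an anchor. Its anchors therefore lie outside $I$. By (ii) for $\mathcal K^\circ$, we have $|z_{\kappa,l}|w_{X,\kappa,l}\le|P|$ at all of them. The premise of (1.6) thus holds for this row. It holds trivially for the unit vectors in the second rule.

Consequently, each channel contributes at most $P/\Lambda$ at any point of another node of the class, and nothing at the other points outside $X$. The number of channels in use is at most a constant $C_1$ that does not depend on $\Lambda$. Taking $\Lambda=C_1/\eta$ completes the proof. □

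We can now prove the main result.

**Theorem 2** *Under Assumption 1, there is a dictionary on $T$, and hence a lift of $V_+$, of size at most $C\sqrt q\,(\log_2q)^C$, where $C$ depends only on $m$.*

**Proof:** We may assume that $q$ is large. Choose (1.4) with $N$ a power of two in $(\sqrt q/2,\sqrt q\,]$ and $B=\lceil2\sqrt q\,\rceil$. On the gaps we use unit vectors. On $T^\circ$ we apply Proposition 3 with $\eta=1/m$, and take:

(a) all rows in $\mathcal W$;

(b) the function $(\eta P-\sum_wz_ww)\mathbf 1_{A(I,\mathcal S)}$, for each $(I,\mathcal S)$ and each generator $(P,z)$ of $\mathcal K(I,\mathcal S)$;

(c) the function $|P|\mathbf 1_I$, for each block $I$ and each elementary $P$, up to scaling, with zeros in the gaps bounding $I$.

All of these are nonnegative. Since there are at most $N\ell^{m-1}$ pairs $(I,\mathcal S)$, their number is as claimed.

Let $P$ span an extreme ray of $\{P\in V\mid P\ge0\text{ on }T^\circ\}$. It has $m$ zeros in $T^\circ$. For each block $I$ containing a zero, choose $\mathcal S$ and $z\ge0$ as in (iii), and put $A_I=A(I,\mathcal S)$. By (ii),

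$$P\mathbf 1_I+\eta P\mathbf 1_{A_I}=\sum_wz_ww+\Big(\eta P-\sum_wz_ww\Big)\mathbf 1_{A_I}.$$

The right side lies in the cone generated by (a) and (b).

Subtract these at most $m$ functions from $P$. No $A_I$ contains a zero of $P$, and $m\eta=1$. The remainder is therefore a nonnegative combination of functions $P\mathbf 1_J$, where $J$ is a block without zeros. Moving the zeros of $P$ into the gaps bounding $J$ shows that $P\mathbf 1_J$ lies in the cone generated by (c). □

As in Corollary 1, the same bound holds for the extension complexity of the convex hull of any $q$ points on the moment curve in $\mathbb R^m$.

## 4 APPLICATION TO SQP SUB-PROBLEMS

We return to $(DSI)$. No Chebyshev property, constraint qualification or convexity will be assumed.

**Assumption 2:** The set $\mathcal B\subset\mathbb R^n$ is compact, and $\phi$ is real-analytic on a neighborhood of $\mathcal B\times[0,1]$.

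**Theorem 3** *Under Assumption 2, there exist $C$, depending on $\phi$ and $\mathcal B$, and $\kappa$, depending only on $n$, such that the following holds. For all $x,x'\in\mathcal B$ and every $\Xi\subset[0,1]$ with $q\ge2$ points, the polyhedron*

$$\{(d,\gamma)\mid\phi(x',\xi)+\langle\nabla_x\phi(x,\xi),d\rangle\le\gamma,\ \forall\xi\in\Xi\}\tag{1.7}$$

*has a lift of size at most $C\sqrt q\,(\log_2q)^\kappa$.*

**Proof:** Among the functions $1$, $\phi(x',\cdot)$ and $\partial\phi(x,\cdot)/\partial x_j$, choose a basis $f_0,\dots,f_m$ of their span. Then $m\le n+1$, and the case $m=0$ is trivial. By analyticity, none of the Wronskians $W(f_0,\dots,f_k)$ vanishes identically.

There are finitely many possible choices of basis, and each Wronskian is jointly analytic in $(x,x',\xi)$. The fibers of a compact semianalytic set have a uniformly bounded number of components [5]. Hence the number of zeros of these Wronskians in $[0,1]$ is bounded independently of $x,x'\in\mathcal B$.

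On each open interval free of such zeros, the $f_i$ form a Chebyshev system, up to the sign of one function [6]. Apply Theorem 2 to the points of $\Xi$ in each interval, with

$$P=\gamma-\phi(x',\cdot)-\langle\nabla_x\phi(x,\cdot),d\rangle.$$

The constraints at the zeros, and those in intervals holding at most $m$ points of $\Xi$, are kept as they are. □

Setting $x'=x$ and $\gamma=0$ gives a sub-problem whose $d$-solution is that of $(QP)$, for every $H$ and every objective gradient. The constraints indexed by $\Xi$ in the other two sub-problems of [8], for the feasible descent direction and the second order correction, are also of the form (1.7).

The exponent cannot be improved, even on a uniform grid. The proof uses the counting argument of [4].

**Theorem 4** *Let $n=2$, $\phi(x,\xi)=x_1+x_2\xi-e^{-\sqrt{1+\xi}}$, and $\Xi=\{0,1/k,\dots,1\}$, so that $q=k+1$. At every $x$, each lift of the feasible set of $(QP)$ has size $\Omega(\sqrt q)$.*

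**Proof:** After a translation, this set is the feasible set of $(DSI)$. Since $g(\xi)=e^{-\sqrt{1+\xi}}$ is strictly convex, each constraint defines a facet.

A lift of size $r$ may be assumed to have at most $r$ additional variables, hence at most $r(r+3)$ coefficients. By Fourier–Motzkin elimination, every $g(i/k)$ lies in the field generated by these coefficients.

There are $\Omega(k)$ squarefree integers $k+i$ in $[k,2k]$, and the corresponding algebraic numbers $\sqrt{(k+i)/k}$ are linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem [1], the corresponding values $g(i/k)$ are algebraically independent. Thus $r(r+3)=\Omega(k)$. □

## 5 CONCLUSIONS

For a fixed analytic constraint function on an interval and iterates in a compact set, the number of inequalities needed to reproduce the full SQP sub-problem exactly is at most $q^{1/2+o(1)}$. This exponent is optimal. For convex polygons, the worst-case size is $\Theta(\sqrt q)$.

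These are results about representation. Forming the lift uses all constraint gradients, and the constants come from Ramsey's theorem and are very large. We do not claim a faster algorithm than the working-set method of [8]. Whether the logarithmic factor in Theorem 2 can be removed for all $m$ remains open.

## APPENDIX A

## PROOFS

Three lemmas prepare the proof of Proposition 1. Let $\omega_1<\dots<\omega_m$ be the last $m$ points of $T$, and let $T^-$ be the set of the other points. For $0\le c\le m$, let $V_c$ consist of the functions in $V$ that vanish at $\omega_1,\dots,\omega_{m-c}$, and put $V_{-1}=\{0\}$.

Fix $g_c\in V_c\setminus V_{c-1}$, and call the elements of $g_c+V_{c-1}$ *monic of degree $c$*. For $Z\subseteq T^-$ with $|Z|\le m$, let $N_Z$ be the monic function of degree $|Z|$ that vanishes on $Z$. For $A\subseteq T^-$ with $|A|=c+1$, the *divided difference* $P[A]$ is the coefficient of $g_c$ in the element of $V_c$ that interpolates $P$ on $A$.

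**Lemma 4** *Let $Z,A,A',\{u\}$ occur in $T^-$ in this order or in the reverse order, with $c\le|Z|\le m$, $|A|=c+1$ and $|A'|=c$. Then*

$$|N_Z(u)|\ge|N_Z[A]|\,|N_{A'}(u)|.$$

**Proof:** Apply Lemma 2 repeatedly to $N_Z$. Each time, replace a zero in $Z$ by the first unused point of $A$ or by the first unused $\omega_i$. Stop a branch when no zero remains in $Z$, or when all of $A$ has been used. Every resulting term has the sign of $N_Z$ at $u$.

Let $A_j$ denote the first $j$ points of $A$. Each term either vanishes on $A$ or is a multiple of some $N_{A_j}$ with $j\le c$. Taking divided differences on $A$ shows that the total coefficient of $N_{A_c}$ is $N_Z[A]$. Hence $|N_Z(u)|\ge|N_Z[A]|\,|N_{A_c}(u)|$.

Now expand $N_{A_c}$ in the same way, using $A'$ in place of $A$. The total coefficient of $N_{A'}$ is one, since both functions are monic of degree $c$. Therefore $|N_{A_c}(u)|\ge|N_{A'}(u)|$. □

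The next lemma extracts a rapidly varying subsequence. It is closely related to Pór's universality theorem [11]. We also need control between the selected points, and compatibility with the spaces $V_c$.

**Lemma 5** *For all $m$, $K$ and $L\ge1$ there exists $K'$ such that any $K'$ points of $T^-$ include points $s_1<\dots<s_K$ with the following property. There are monic functions $h_c$ of degree $c$, $0\le c\le m$, without zeros in $[s_1,s_K]$, and a total order $\prec$ on $\{0,\dots,m\}$, such that the ratios $\rho_{ec}=|h_e/h_c|$ satisfy*

$$\rho_{ec}(y)\ge L\rho_{ec}(x)\quad\text{whenever }c\prec e\text{ and }s_1\le x\le s_i<s_{i+1}\le y\le s_K.\tag{A.1}$$

**Proof:** Let $L'=\max\{9L,2m\}$. For each $r\in\{1,\dots,m\}$, write a set of $m+3$ points as $S^-<a<x<y<b<S^+$, with $|S^-|=r-1$. Put $S=S^-\cup S^+$ and

$$\chi_r=\frac{[Say][Sxb]}{[Sax][Syb]}.$$

By (1.1), $\chi_r\ge1$. Color the set according to which of the $\chi_r$ are at least $L'$. Ramsey's theorem gives a homogeneous subset as large as we wish.

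We claim that all $\chi_r\ge L'$ on this subset. Fix $r$, and take $S^-$ and $S^+$ at its two ends. Let $a_0$ and $b_0$ be the extreme remaining points. Between them, define $\theta_x=[Sa_0x]/[Sxb_0]$. By (1.1), $\theta$ is increasing and

$$\chi_r=\frac{\theta_y-\theta_a}{\theta_x-\theta_a}\cdot\frac{\theta_b-\theta_x}{\theta_b-\theta_y},$$

where both factors are at least one. Take the closest pair of consecutive $\theta$-values. At least $L'+1$ values lie on one side of it, say to the right. Using this pair as $(a,x)$, and the last two points as $(y,b)$, gives $\chi_r\ge L'$. The other side is symmetric, so the claim follows.

Let $a_1<\dots<a_m$ and $b_1<\dots<b_m$ be the first and last $m$ points of the homogeneous subset. For $0\le r\le m$, let $\psi_r$ be elementary with zeros $a_1,\dots,a_r,b_{r+1},\dots,b_m$. These functions form a basis of $V$. Between $a_m$ and $b_1$, each ratio $|\psi_r/\psi_{r-1}|$ is nondecreasing. It grows by a factor of at least $L'$ from one homogeneous point to the next.

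At each such point $s$, perform Gaussian elimination as follows. For $c=0,1,\dots,m$, let $h_c=\sum_rh_{cr}\psi_r$ be the unique monic function of degree $c$ whose coefficients at $\sigma(0),\dots,\sigma(c-1)$ vanish. Let $\sigma(c)$ be an index maximizing $|h_{cr}\psi_r(s)|$. The $h_c$ depend only on the permutation $\sigma$.

By the pigeonhole principle, some points $s_0<\dots<s_{K+1}$ share the same $\sigma$. Compare with $s_{K+1}$ when $r>\sigma(c)$, and with $s_0$ when $r<\sigma(c)$. This shows that, on $[s_1,s_K]$, every other term of $h_c$ is at most $1/L'$ times the term with $r=\sigma(c)$. Hence $|h_c|$ lies between $1/2$ and $3/2$ times that term in absolute value. Ordering the indices by $\sigma$ gives (A.1). □

Call a subset of $[s_1,s_K]$ *separated* if any two of its points satisfy the position requirement in (A.1). Below, $L$ is large in terms of $m$, and $\gtrsim$ hides positive constants depending only on $m$. A minimum of $\rho_{cc}\equiv1$ is understood to be one, even over the empty set.

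**Lemma 6** *Let $Z\cup A$ be separated, with $A$ entirely on one side of $Z$ and $|A|=c+1\le|Z|+1\le m+1$. Write $N_Z=\sum_{b\le|Z|}p_bh_b$. Then*

*(i) $|p_b|\gtrsim|p_e|\min_Z\rho_{eb}$ for all $b,e\le|Z|$;*

*(ii) $|N_Z[A]|\gtrsim|p_b|\min_A\rho_{bc}$ for $c\le b\le|Z|$.*

*In particular, if $A=\{u\}$, then $|N_Z(u)|\gtrsim|p_bh_b(u)|$ for all $b\le|Z|$.*

**Proof:** Consider a determinant of some of the $h_i$ on a separated set $D$. The term that matches the order $\prec$ with the order of $D$ exceeds every other term by a factor of at least $L$. The determinant is thus comparable to its largest term. It follows that replacing $h_b$ by $h_e$ multiplies its absolute value by a factor $\gtrsim\min_D\rho_{eb}$.

Cramer's rule now gives (i). It also gives $|h_b[A]|\gtrsim|h_e[A]|\min_A\rho_{be}$ for $b,e\ge c$. Note that $h_c[A]=1$, and that $h_b[A]=0$ for $b<c$.

For distinct $b,e\in\{c,\dots,|Z|\}$, we obtain

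$$\frac{|p_bh_b[A]|}{|p_eh_e[A]|}\gtrsim\frac{\min_A\rho_{be}}{\max_Z\rho_{be}}.$$

For one of the two orderings of $b$ and $e$, the right side is at least $L$. The sum $N_Z[A]=\sum_bp_bh_b[A]$ is therefore comparable to its largest term, which proves (ii). □

**Proof of Proposition 1.** A single arc has the required property, so we may assume that $N$ is large. Take one point $\omega_i$ from each of $m$ consecutive arcs, and discard those arcs. After a rotation and the deletion of unused points, the $\omega_i$ are last in $T$.

*Step 1 - Selection.* Divide the other arcs into groups of $2K'$ consecutive arcs, where $K'$ is given by Lemma 5 for $K=4m+4$. In each complete group, apply that lemma to one point from every second arc. Select an arc $X$ lying between $s_{2m+2}$ and $s_{2m+3}$, and define

$$\mathcal L=\{s_1,\dots,s_{m+1}\},\qquad\mathcal R=\{s_{3m+4},\dots,s_{4m+4}\},$$

$$\mathcal Z=\{s_{m+2},\dots,s_{2m+1}\}\cup\{s_{2m+4},\dots,s_{3m+3}\}.$$

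For every $u\in X$, the set $\mathcal L\cup\mathcal Z\cup\{u\}\cup\mathcal R$ is separated. Retain the groups with the most frequent order $\prec$. Their selected arcs form a fraction of all arcs that is bounded below in terms of $m$ and $L$. We show that they satisfy (1.2) if $L$ is large in terms of $m$ and $\Lambda$.

*Step 2 - Reductions.* If $P_j$ is a sum of terms that agree in sign at $u_{j+1}$, it suffices to prove (1.2) for each term. We may therefore assume that the $P_j$ are elementary.

Suppose that chords $X_iX_{i+1}$ and $X_jX_{j+1}$, joining four distinct arcs, cross. Lemma 3 gives

$$|P_i(u_{i+1})P_j(u_{j+1})|\ge|P_i(u_{j+1})P_j(u_{i+1})|.$$

This splits the cycle into two shorter cycles, each of length at least two. By induction on $k$, we need only consider cycles without crossings. Such a cycle visits its arcs in cyclic order or in reverse cyclic order.

Reversing $T^-$ and $\prec$ exchanges these two cases and preserves Lemmas 4 and 6. So we assume $X_1<\dots<X_k$. Finally, by moving zeros, we may assume that the zero set $Z_j$ of $P_j$ lies in the set $\mathcal Z$ of its group.

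*Step 3 - A product bound.* Unless indicated otherwise, all quantities refer to the group of $X_j$. Write $P_j=\sum_ep_eh_e$. Scale $P_j$ so that $\max_e|p_eh_e(u_j)|=1$, and let $a_j$ attain this maximum. Then $|P_j(u_j)|\le m+1$. Define

$$\lambda_{ec}=\min_{\mathcal L}\rho_{ec},\qquad\mu_{ec}=\min_{\mathcal R}\rho_{ec},$$

$$\alpha_j(c)=\max_{e\ge c}|p_e|\mu_{ec},\qquad\beta_j(c)=\max_{e\le c}|h_e(u_j)|\lambda_{ce}.$$

Let $\mathcal L_j(i)$ and $\mathcal R_j(i)$ denote the first $i$ points of $\mathcal L$ and $\mathcal R$. Choose any integers

$$0\le b_1\le c_1\le b_2\le\dots\le c_{k-1}\le b_k\le m.$$

For $j<k$, Lemmas 4 and 6 give

$$|P_j(u_{j+1})|\ge|P_j[\mathcal R_j(c_j+1)]|\,|N_{\mathcal L_{j+1}(c_j)}(u_{j+1})|\gtrsim\alpha_j(c_j)\beta_{j+1}(c_j).$$

For the closing factor, repeated use of Lemma 4 gives

$$|P_k(u_1)|\ge|P_k[\mathcal L_k(c_{k-1}+1)]|\cdot\prod_{j=2}^{k-1}\big|N_{\mathcal R_j(c_j)}[\mathcal L_j(c_{j-1}+1)]\big|\cdot|N_{\mathcal R_1(c_1)}(u_1)|.$$

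By Lemma 6, the three kinds of factors are, respectively,

$$\gtrsim|p_{b_k}|\lambda_{b_kc_{k-1}},\qquad\gtrsim\mu_{c_jb_j}\lambda_{b_jc_{j-1}},\qquad\gtrsim|h_{b_1}(u_1)|\mu_{c_1b_1}.$$

Collecting the factors by group, we find, for some $C=C(m)$,

$$\prod_j|P_j(u_{j+1})|\ge C^{-k}\prod_jF_j^-F_j^+,\tag{A.2}$$

where

$$F_j^-=\beta_j(c_{j-1})\lambda_{b_jc_{j-1}}\ \ (j>1),\qquad F_1^-=|h_{b_1}(u_1)|,$$

$$F_j^+=\alpha_j(c_j)\mu_{c_jb_j}\ \ (j<k),\qquad F_k^+=|p_{b_k}|.$$

*Step 4 - Bounds for one group.* Fix $j$, and write $a,b,u,Z$ for $a_j,b_j,u_j,Z_j$. Put $x=|p_b|$ and $y=|h_b(u)|$. Then $xy\le1$, with equality if $b=a$. We use two kinds of bounds.

(a) If $j=1$ or $c_{j-1}=b$, then $F_j^-\ge y$. If $j=k$ or $c_j=b$, then $F_j^+\ge x$.

(b) Suppose $b\preceq a\preceq e$. If $e<b$, $j>1$ and $c_{j-1}\in\{e,b\}$, then $F_j^-\gtrsim L/x$. If $e>b$, $j<k$ and $c_j\in\{e,b\}$, then $F_j^+\gtrsim L/y$.

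Statement (a) is immediate. In the two cases of (b), we have $F_j^-\ge|h_e(u)|\lambda_{be}$ and $F_j^+\ge|p_e|\mu_{eb}$, respectively. Using Lemma 6(i) and $|p_ah_a(u)|=1$, we get

$$xF_j^-\gtrsim\frac{\rho_{ea}(u)\min_Z\rho_{ab}}{\max_{\mathcal L}\rho_{eb}}\ge L,\qquad yF_j^+\gtrsim\frac{\min_{\mathcal R}\rho_{eb}}{\rho_{ab}(u)\max_Z\rho_{ea}}\ge L.$$

The last inequalities hold because $\rho_{eb}=\rho_{ea}\rho_{ab}$. Each of these two factors either equals one or grows as in (A.1), and at least one grows.

Suppose that both $F_j^\pm$ are covered by (a) or (b). If (b) covers at least one of them, then $F_j^-F_j^+\gtrsim L$, and we call $j$ *good*. If (a) covers both and $b_j=a_j$, then $F_j^-F_j^+\ge1$.

*Step 5 - Choice of the integers.* Let $\bar e$ be the $\prec$-greatest element of $\{0,\dots,m\}$. Let $b^*$ be the $\prec$-least of $a_1,\dots,a_k$, except that if all $a_j=\bar e$, we let $b^*$ be any other index. Thus $b^*\preceq a_j$ for all $j$, and $b^*\ne\bar e$.

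If $a_1<b^*$, let $i$ be the least $j>1$ with $a_j\preceq a_1$. Otherwise, let $i=1$. If $a_k>b^*$, let $i'$ be the greatest $j<k$ with $a_j\preceq a_k$. Otherwise, let $i'=k$.

These indices exist by the choice of $b^*$. Moreover $i\le i'$, because $a_1<b^*<a_k$ forces $b^*=a_j$ for some $1<j<k$. Set

$$b_j=\begin{cases}a_1,&j<i,\\ b^*,&i\le j\le i',\\ a_k,&j>i',\end{cases}\qquad c_j=\begin{cases}a_1,&j<i,\\ b^*,&i\le j<i',\\ a_k,&j\ge i'.\end{cases}$$

If $i>1$, then (b) covers $F_i^-$ with $e=a_1$. If $i'<k$, then (b) covers $F_{i'}^+$ with $e=a_k$. All other factors are covered by (a). The remaining indices are as follows.

- If $1<j<k$, then $c_{j-1}=b_j=c_j$, $b_j\preceq a_j$, and $b_j\ne\bar e$. So $j$ is good, with $e=\bar e$.
- If $j=1$, then either $b_1=a_1$, or $c_1=b_1=b^*<a_1$. In the latter case $j$ is good, with $e=a_1$.
- If $j=k$, then either $b_k=a_k$, or $c_{k-1}=b_k=b^*>a_k$. In the latter case $j$ is good, with $e=a_k$.

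If $k=2$ and no good index has been found, then $a_1=a_2=b^*$. Taking $e=\bar e$ then makes one of the two indices good.

Hence at least $\max\{1,k-2\}\ge k/3$ indices are good, and every other index has $F_j^-F_j^+\ge1$. By (A.2), the left side of (1.2) is at least $(C'^{-1}L^{1/3})^k$ for some $C'=C'(m)$. For $L$ large, this exceeds $((m+1)\Lambda)^k$. □

One more lemma is needed for Proposition 2. Consider $N\ge2$ disjoint arcs, each with at least $m$ points. For each arc $X$, let $u_X$ and $v_X$ be its first and last points, and fix an elementary function $R_X$ with zeros in $X$. For $X'\ne X$, define

$$f_X(X')=\ln|R_{X'}(v_X)/R_{X'}(u_X)|.$$

By Lemma 3, $f_X$ is nondecreasing when the other arcs are listed in cyclic order after $X$. Let $\nu(X)$ be the number of values taken by $\lfloor f_X\rfloor$.

**Lemma 7** *$\sum_X\nu(X)=O(N\log N)$, with a constant depending only on $m$.*

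**Proof:** By repeated bisection, it suffices to consider two disjoint runs $\mathcal A,\mathcal A'$ of consecutive arcs. We must show that the numbers $\nu'(X)$ of values of $\lfloor f_X\rfloor$ on $\mathcal A'$, summed over $X\in\mathcal A$, are $O(|\mathcal A|+|\mathcal A'|)$.

Number the arcs of $\mathcal A'$ in order. For each $X\in\mathcal A$, we can choose at least $\nu'(X)/2-1$ *segments* $[j,j']$, with disjoint interiors, such that $f_X(j')-f_X(j)>1$. Define a partial order by declaring $(X,[j,j'])<(\tilde X,[l,l'])$ if $X$ precedes $\tilde X$ and $j'\le l$.

Let $g=\lceil\ln((m+2)!)\rceil$. We claim that there is no chain of length $(m+1)g+1$. Otherwise, take the members of the chain in positions $1+ig$, for $0\le i\le m+1$. Let $u_i$ be the first point of the corresponding arc, and let $R_i$ be the function at the left end of the corresponding segment.

Logarithms of $2\times2$ cross-ratios of the values $|R(u)|$ are additive over rectangles, and they are nonnegative by Lemma 3. Hence

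$$|R_i(u_i)R_{i+1}(u_{i+1})|>e^g\,|R_i(u_{i+1})R_{i+1}(u_i)|.$$

Consider the determinant of $(R_i(u_l))$. Sort any non-identity permutation by adjacent transpositions. No step decreases the absolute value of its term, and the last step multiplies it by more than $e^g$. The diagonal term therefore exceeds the sum of all the others, so the matrix has rank $m+2$. This contradicts $\dim V=m+1$ and proves the claim.

The segments thus split into at most $(m+1)g$ antichains. In one antichain, discard the first and last segment of each $X$. If $X$ precedes $\tilde X$, then the last segment of $\tilde X$ starts before the first segment of $X$ ends. The remaining segments therefore have pairwise disjoint interiors. Each antichain consequently has at most $2|\mathcal A|+|\mathcal A'|$ members. □

**Proof of Proposition 2.** We construct one class containing $\Omega(N/\log N)$ arcs, for $N\ge2$. Repeating this on the remaining arcs gives the partition.

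Call $X'$ *interior for $X$* if it is neither the first nor the last arc with its value of $\lfloor f_X\rfloor$. At most $2\nu(X)$ arcs are not interior for $X$. By Lemma 7, at least half of the arcs have $\nu(X)=O(\log N)$.

Among these arcs, join two if either is not interior for the other. The resulting graph has average degree $O(\log N)$, so it has an independent set of size $\Omega(N/\log N)$. Apply Proposition 1 to this set, with $3\Lambda$ in place of $\Lambda$. The selected arcs form the class.

Let $X\ne X'$ belong to the class. Let $R$ and $\tilde R$ be the functions of the first and last arcs that share the value $\lfloor f_X(X')\rfloor$. Suppose $P$ is elementary with zeros in $X'$. By Lemma 3, both $|P/R|$ and $|\tilde R/P|$ are nondecreasing along $X$. Their product grows by a factor less than $3$. Hence $|P/R|$ varies on $X$ by a factor less than $3$. By summation, the same holds for every $P$ clustered in $X'$.

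Let $u(X,X')$ minimize $|R|/w_X$ on $\operatorname{supp}w_X$, using the same minimizer for the same $R$. Let $E_X$ be the set of these points, so that $|E_X|\le\nu(X)$. For $P$ clustered in $X'$, we have

$$\frac{|P(u)|}{w_X(u)}\ge\frac13\,\frac{|P(u(X,X'))|}{w_X(u(X,X'))},\quad\forall u\in\operatorname{supp}w_X.\tag{A.3}$$

Put $\theta_X(P)=\min_{E_X}|P|/w_X$, and define

$$c(X,X')=\inf\ \frac{|P(u(X',X))|}{3\Lambda\,\theta_X(P)\,w_{X'}(u(X',X))},$$

where the infimum is over $P$ clustered in $X$ with $\theta_X(P)>0$. It is positive, because there are finitely many elementary functions up to scaling, and those with zeros in $X$ do not vanish on $X'$.

For a simple cycle $X_1,\dots,X_k$, take $u_j=u(X_j,X_{j-1})$. Then $\theta_{X_j}(P_j)\le|P_j(u_j)|/w_{X_j}(u_j)$. The weights cancel around the cycle, so (1.2) shows that the product of the $c(X_j,X_{j+1})$ is at least one. Choose the $\gamma_X$ by (1.3).

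The premise of (1.6) states that $|z|\le\theta_X(P)$. Combining $\gamma_{X'}/\gamma_X\le c(X,X')$ with (A.3), applied with $X$ and $X'$ exchanged, gives its conclusion. □
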